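\documentclass{amsart}
\usepackage{amssymb,amsmath,mathtools}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ib}{\bar{\imath}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title[Explicit blocking probabilities for trunk reservation]{Explicit blocking probabilities for trunk reservation between two large data centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two data centers exchange blocked requests under trunk reservation. In the limit of large capacities and arrival rates, the numbers of idle servers form a random walk in the quarter plane, which we assume to be ergodic. When requests are forwarded in one direction only, Guillemin and Thompson reduced its stationary distribution to a linear system whose size is the reservation threshold $a$. We obtain the unknowns of this system and the blocking probabilities explicitly, for every $a$ and every positive forwarding probability. They are given by rapidly convergent series of integrals, and also by the orthogonal polynomials of one measure that does not depend on $a$. The exact asymptotics of the blocking probabilities as $a\to\infty$ follow. When requests are forwarded in both directions, with two arbitrary thresholds, we express the stationary distribution through an explicit matrix series. This series converges geometrically in the whole ergodicity region, at a rate independent of the thresholds. In that case we obtain large-threshold asymptotics when both data centers are overloaded.
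\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In fog computing, requests are served by data centers (DCs) of limited size placed near the users. A DC that runs out of servers can pass a request on to a neighbor, but this may degrade the service offered to the neighbor's own users. Trunk reservation limits the damage: the neighbor takes the request only if more than $a$ of its servers are idle. To choose $a$, one needs to know how the blocking probabilities depend on it.

For two large DCs, this question concerns a random walk in the quarter plane. Without reservation, the walk is the coupled processor model of Fayolle and Iasnogorodski \cite{FI}, and Fricker, Guillemin, Robert and Thompson \cite{FGRT} gave explicit blocking probabilities. Guillemin and Thompson \cite{GT} added a threshold $a$ at DC~2, assuming that DC~1 forwards all its blocked requests and DC~2 forwards none. Their main result \cite[Theorem~1]{GT} is a system of $a$ linear equations for the stationary probabilities $p(0,1),\dots,p(0,a)$. Its coefficients are iterated integrals, and $p(0,0)$ is found afterwards by normalization. The system is solved numerically, and neither its invertibility nor the rate of convergence as $a\to\infty$ is established. The general methods for partially homogeneous walks of Fayolle, King and Mitrani \cite{FKM} and, more recently, of Dimitriou \cite{Dim} also end with a linear system that grows with the thresholds.

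In this paper we remove the linear system. For forwarding in one direction, with any positive probability, and assuming only ergodicity, Theorem~\ref{thm:series} gives every $p(0,n)$ and the blocking probabilities $B_1,B_2$ in terms of one explicit series, in which $a$ appears only as an exponent. Theorem~\ref{thm:op} expresses the unknown polynomial of \cite{GT} through the $a$th orthogonal polynomial of a fixed measure, and $B_1,B_2$ through a Christoffel function. Let $\rho$ be the ratio of the service capacity of DC~2 to its own arrival rate. We deduce that
\[
B_2=\frac{1-\rho}{1-\rho^{\,a+1+\delta-\epsilon_a}},\qquad 0<\epsilon_a\sim C a^{-3/2}z_2^{2a},
\]
with explicit constants $\delta$, $C$ and $z_2<1$. For $\rho=1$ the formula reads $B_2=1/(a+1+\delta-\epsilon_a)$.

We also treat reservation in both DCs, a case that is mentioned but not worked out in \cite{GT}. Theorem~\ref{thm:two} holds for all thresholds and forwarding probabilities for which the walk is ergodic. It is less explicit than Theorem~\ref{thm:series}, since it involves the powers of an explicit infinite matrix, but again no equation remains to be solved. When both DCs are overloaded, the two thresholds decouple asymptotically (Corollary~\ref{cor:two}).

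The tools come from several places. Our boundary equations are derived from the stream function of the stationary probability flow, a variant of the discrete conjugate harmonic function \cite{Duf}. With one threshold they have a Toeplitz plus Hankel structure, and our use of the Wiener--Hopf factors follows the asymmetric factorization of Basor and Ehrhardt \cite{BE1}. The link between orthogonal polynomials, Hankel equations and Fredholm determinants is known from discrete scattering theory \cite{GC} and from the determinant identities in \cite{BO,BE2}. Our contribution is to show that the trunk reservation model has this structure and to obtain the resulting solution.

Section~\ref{sec:model} presents the model, and Section~\ref{sec:rw} derives the equations satisfied on the axes. They are solved for one threshold in Section~\ref{sec:one} and for two thresholds in Section~\ref{sec:two}. Section~\ref{sec:large} deals with large thresholds.

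\section{Model description}\label{sec:model}

\subsection{Notation}

For $i\in\{1,2\}$, write $\ib=3-i$ and let $e_i$ be the $i$th unit vector. DC~$i$ has $\lfloor\nu c_i\rfloor$ exponential servers of rate $\mu_i$ and receives a Poisson stream of rate $\nu\lambda_i$, where $c_i,\mu_i,\lambda_i>0$ and $\nu$ is a scaling factor. A request that finds DC~$i$ full is forwarded with probability $q_i\in[0,1]$. DC~$\ib$ accepts it if more than $a_{\ib}$ of its servers are idle, where $a_1,a_2\in\N=\{0,1,\dots\}$. Otherwise the request is lost. The model of \cite{GT} is $q_1=1$, $q_2=0$, and that of \cite{FGRT} is $a_1=a_2=0$. We set
\[
\alpha_i=\mu_ic_i,\quad \rho_i=\frac{\alpha_i}{\lambda_i},\quad \beta_i=\sqrt{\alpha_i\lambda_i},\quad \kappa_i=\frac{q_{\ib}\lambda_{\ib}}{\lambda_i},\quad \Lambda=\alpha_1+\alpha_2+\lambda_1+\lambda_2 .
\]
DC~$i$ is overloaded by its own traffic when $\rho_i<1$. Note that $\kappa_1\kappa_2\le1$.

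\subsection{Rescaled system}

Slow time down by the factor $\nu$. As $\nu\to\infty$, the transition rates of the vector of idle servers converge to those of the random walk $(n_1(t),n_2(t))$ on $\N^2$ with jumps
\[
+e_i\ \text{ at rate }\alpha_i,\qquad -e_i\ \text{ at rate }\lambda_i\left(\ind{n_i>0}+\kappa_i\ind{n_{\ib}=0,\ n_i>a_i}\right).
\]
When this walk is ergodic, let $p$ be its stationary distribution and put $T_i=\sum_{n>a_i}p(ne_i)$. Balancing the flows between two consecutive levels gives, for $n\ge1$,
\begin{equation}\label{cut}
\rho_i\P(n_i=n-1)-\P(n_i=n)=\kappa_i\,p(ne_i)\ind{n>a_i}.
\end{equation}
Consequently
\begin{equation}\label{cons}
\P(n_i=0)=1-\rho_i+\kappa_iT_i,\qquad p(ne_i)\le\rho_i^n .
\end{equation}

\begin{lemma}
The walk is ergodic if and only if
\begin{equation}\label{stab}
\eta:=\max_{i=1,2}\frac{\rho_i+\kappa_i\rho_{\ib}}{1+\kappa_i}<1 .
\end{equation}
In that case, the stationary probability that a request arriving at DC~$i$ is lost converges, as $\nu\to\infty$, to
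\begin{equation}\label{Bi}
B_i=\P(n_i=0)-q_iT_{\ib}=1-\rho_i+\kappa_iT_i-q_iT_{\ib}.
\end{equation}
\end{lemma}

\begin{proof}
Condition \eqref{stab} says that $D_i:=1-\rho_i+\kappa_i(1-\rho_{\ib})$ is positive for $i=1,2$. If the walk is ergodic, \eqref{cons} gives
\[
D_i=\big(\P(n_i=0)-\kappa_1\kappa_2T_{\ib}\big)+\kappa_i\big(\P(n_{\ib}=0)-T_i\big)\ge p(0,0)>0 .
\]
Conversely, assume \eqref{stab} and put $y_i=n_i/\lambda_i$. Outside a finite set, the drift of $(y_1,y_2)$ is
\[
-(1-\rho_1,1-\rho_2)+\ind{n_1=0}(1,-\kappa_2)+\ind{n_2=0}(-\kappa_1,1).
\]
If $\kappa_1\kappa_2>0$, the function $\kappa_2y_1^2+\kappa_1y_2^2+2\kappa_1\kappa_2y_1y_2$ has drift $-2\kappa_2D_1y_1-2\kappa_1D_2y_2+O(1)$. If, say, $\kappa_1=0$, the function $(y_2+\kappa_2y_1)^2+(1+\kappa_2)y_1^2/D_1$ has drift at most $-2y_1-2D_2y_2+O(1)$. Foster's criterion applies in both cases.

An arrival, whether or not it may be forwarded, acts on the vector of idle servers by a map that is nondecreasing for the coordinatewise order. The upward rates of the finite system are at most $\alpha_i$. The finite system can therefore be coupled to stay below the walk, so its stationary laws are tight. Every limit point satisfies the balance equations of the walk and thus equals $p$. Since arrivals are Poisson, \eqref{Bi} follows.
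\end{proof}

Condition \eqref{stab} is assumed from now on. It implies $\min(\rho_1,\rho_2)<1$, and we label the DCs so that $\rho_1<1$. This labeling is automatic when $q_2=0$. For $q_1=1$ and $q_2=0$, \eqref{stab} is the stability condition of \cite{GT}.

\section{Analysis of the limiting random walk}\label{sec:rw}

\subsection{Boundary equations}

The \emph{free walk} is the walk on $\mathbb Z^2$ with jumps $+e_i$ at rate $\alpha_i$ and $-e_i$ at rate $\lambda_i$. Let $\partial=\{ne_i:n\ge1,\ i=1,2\}$. For $x\in\{1,2,\dots\}^2$ and $\xi\in\partial$, let $H(x,\xi)$ be the probability that the free walk started at $x$ reaches $\partial$ and does so first at $\xi$. A formula for $H$ is given in \eqref{H} below.

\begin{proposition}\label{prop:boundary}
For $i=1,2$ and $n\ge1$,
\begin{equation}\label{boundary}
\left(1+\kappa_i\ind{n>a_i}\right)p(ne_i)=\rho_i\,p((n-1)e_i)+(-1)^i\phi(ne_i),
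\end{equation}
where
\[
\phi(\xi)=\kappa_2\rho_1\sum_{k>a_2}p(0,k)H((1,k),\xi)-\kappa_1\rho_2\sum_{j>a_1}p(j,0)H((j,1),\xi).
\]
\end{proposition}

\begin{proof}
Introduce the currents
\[
J_1(j,k)=\alpha_1p(j-1,k)-\lambda_1p(j,k),\qquad J_2(j,k)=\alpha_2p(j,k-1)-\lambda_2p(j,k),
\]
for $j\ge1$ and for $k\ge1$, respectively. Define the stream function on $\N^2\setminus\{0\}$ by
\[
\psi(j,k)=\sum_{l\ge j}J_2(l,k)\quad(k\ge1),\qquad \psi(j,k)=-\sum_{l\ge k}J_1(j,l)\quad(j\ge1).
\]
The two definitions agree when $j,k\ge1$, because the net flow into the set $\{n_1\ge j,\ n_2\ge k\}$ is zero. The function $\psi$ tends to $0$ at infinity, and
\begin{equation}\label{Jpsi}
J_1(j,k)=\psi(j,k+1)-\psi(j,k),\qquad J_2(j,k)=\psi(j,k)-\psi(j+1,k).
\end{equation}
By \eqref{cut}, its boundary values are
\begin{equation}\label{psib}
\psi(ne_i)=(-1)^i\lambda_i\kappa_i\,p(ne_i)\ind{n>a_i}.
\end{equation}

For $j,k\ge1$, the definition of the currents gives
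\[
\alpha_1J_2(j-1,k)-\lambda_1J_2(j,k)=\alpha_2J_1(j,k-1)-\lambda_2J_1(j,k).
\]
By \eqref{Jpsi}, this means that at every interior point $x$,
\[
\Lambda\psi(x)=\sum_{i=1,2}\big(\alpha_i\psi(x-e_i)+\lambda_i\psi(x+e_i)\big).
\]
Thus $\psi$, evaluated along the reversed free walk stopped on $\partial$, is a bounded martingale. On the event that this walk never stops, it is almost surely unbounded, so the martingale tends to $0$.

Let $\Gamma$ be the Green function of the free walk killed on $\partial$. The Green function of the reversed walk is its transpose. Optional stopping therefore gives
\begin{equation}\label{psi}
\psi(x)=\alpha_1\sum_{k\ge1}\psi(0,k)\Gamma((1,k),x)+\alpha_2\sum_{j\ge1}\psi(j,0)\Gamma((j,1),x).
\end{equation}
We have $H(\cdot,(0,n))=\lambda_1\Gamma(\cdot,(1,n))$ and $H(\cdot,(n,0))=\lambda_2\Gamma(\cdot,(n,1))$. Hence $\psi(1,n)=\lambda_2\phi(0,n)$ and $\psi(n,1)=\lambda_1\phi(n,0)$. Inserting these values and \eqref{psib} into the expressions \eqref{Jpsi} for $J_2(0,n)$ and $J_1(n,0)$ gives \eqref{boundary}.
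\end{proof}

It suffices to compute $p$ on the axes. Indeed, \eqref{psib} and \eqref{psi} then give $\psi$, and $p(j,k)=\rho_2p(j,k-1)-J_2(j,k)/\lambda_2$ gives the remaining values. When $q_2=0$, the vertical axis alone suffices, by \eqref{boundary} with $i=1$.

\subsection{Zero pairs of the kernel}

Write $a=a_2$, $\kappa=\kappa_2$, $\rho=\rho_2$ and $r=\rho^{-1/2}$. The kernel of the walk is $xy(\alpha_1x+\lambda_1/x+\alpha_2y+\lambda_2/y-\Lambda)$. With $y=rz$, its zeros satisfy
\[
\alpha_1x^2-\ell(z)x+\lambda_1=0,\qquad \ell(z)=\Lambda-\beta_2(z+1/z).
\]
We have $\ell(r^{\pm1})=\alpha_1+\lambda_1>2\beta_1$. So there are unique numbers
\[
0<z_1<z_2<\min(r,1/r)\quad\text{with}\quad \ell(z_1)=-2\beta_1,\quad \ell(z_2)=2\beta_1 .
\]
Outside $[z_1,z_2]\cup[1/z_2,1/z_1]$, the root of smaller modulus,
\[
X(z)=\frac{\ell(z)-\sqrt{\ell(z)^2-4\beta_1^2}}{2\alpha_1},
\]
is analytic, with $X(0)=0$. It satisfies $X(z)=X(1/z)$, $|X|\le\rho_1^{-1/2}$ and $X(r^{\pm1})=1$. Since $\ell$ increases on $[z_1,z_2]$, and $\Im X$ and $\Im\ell$ have opposite signs,
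\begin{equation}\label{jump}
X(\zeta-\ii0)-X(\zeta+\ii0)=\frac{\ii}{\alpha_1}\sqrt{4\beta_1^2-\ell(\zeta)^2},\qquad \zeta\in[z_1,z_2].
\end{equation}
Moreover, $X$ is a power series in $1/\ell$, and $1/\ell$ is a power series in $z+1/z$, both with nonnegative coefficients. Hence the Laurent coefficients $X_n=X_{-n}$ of $X$ in $z_2<|z|<1/z_2$ are nonnegative.

The coordinates of the free walk are independent. The first, started at $j$, hits $0$ at a time whose Laplace transform at $s=\alpha_2+\lambda_2-2\beta_2\cos\theta$ is $X(e^{\ii\theta})^j$. The second, killed at $0$, goes from $k$ to $n$ in time $t$ with probability $\frac2\pi r^{k-n}\int_0^\pi e^{-st}\sin k\theta\sin n\theta\diff\theta$. Therefore
\begin{equation}\label{H}
\begin{split}
H((j,k),(0,n))&=\frac{2r^{k-n}}{\pi}\int_0^\pi X(e^{\ii\theta})^j\sin k\theta\,\sin n\theta\diff\theta\\
&=r^{k-n}\big((X^j)_{n-k}-(X^j)_{n+k}\big).
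\end{split}
\end{equation}
The integral formula does not use $\rho_1<1$, so exchanging the DCs in it gives $H(\cdot,(n,0))$.

For the rest of this section, assume $q_1>0$, that is, $\kappa>0$. Set
\[
\Phi(z)=z/r+\kappa\rho_1X(z),\qquad A(z)=1+\kappa-\Phi(z).
\]

\begin{lemma}
There is $R$ with $\max(r,1/r)<R<1/z_2$ such that $\Re A>0$ on the annulus $1/R\le|z|\le R$. On this annulus $A(z)=V(z)U(1/z)$, where for $|z|<R$
\begin{align*}
V(z)&=\exp\bigg(\frac1{2\pi\ii}\oint_{|\zeta|=R}\frac{\log A(\zeta)}{\zeta-z}\diff\zeta\bigg),\\
U(z)&=\exp\bigg(\frac z{2\pi\ii}\oint_{|\zeta|=R}\frac{\log A(1/\zeta)}{\zeta(\zeta-z)}\diff\zeta\bigg).
\end{align*}
The functions $U,V$ are analytic and without zeros in a neighborhood of $|z|\le R$. They are positive on $[-R,R]$, and $U(0)=1$.
\end{lemma}

\begin{proof}
We have $A(1/r)=D_2>0$ and $A(r)=\kappa(1-\rho_1)>0$. The Laurent coefficients of $\Phi$ are nonnegative, so $\Phi$ is convex on $(z_2,1/z_2)$ and $|\Phi(z)|\le\Phi(|z|)$. This proves the first claim. For the others, split the Laurent series of $\log A$, which has real coefficients, into its nonnegative and negative powers.
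\end{proof}

The functions $A$, $U$ and $V$ do not depend on the thresholds.

\subsection{Functional equation}

Let $P_2^-(y)=\sum_{n\le a}p(0,n)y^n$ be the unknown polynomial of \cite{GT}. Put $u_n=r^np(0,n)$ and
\[
F(z)=\sum_{n>a}u_nz^n,\qquad L(z)=(1-z/r)P_2^-(rz),\qquad b=P_2^-(1),\qquad c=u_a/r .
\]
The polynomial $L(z)=\sum_kL_kz^k$ has leading term $-cz^{a+1}$ with $c>0$. A telescoping sum gives
\begin{equation}\label{pL}
p(0,n)=-\sum_{k=n+1}^{a+1}r^{k-2n}L_k,\qquad 0\le n\le a .
\end{equation}
For a function $f$, set
\[
\Delta f=\frac{f(r)-f(1/r)}{1-\rho}\quad\text{if }\rho\ne1,\qquad \Delta f=f'(1)\quad\text{if }\rho=1 .
\]

\begin{proposition}\label{prop:func}
The series $F$ converges absolutely for $|z|\le R$. On $1/R\le|z|\le R$, the function
\[
S(z)=L(z)+A(z)F(z)+\frac{\kappa_1z}{r}\sum_{j>a_1}p(j,0)X(z)^j
\]
satisfies $S(z)=S(1/z)$. Moreover,
\begin{equation}\label{norm}
F(1/r)=T_2,\qquad \kappa F(r)=\P(n_2=0),\qquad \kappa\,\Delta F=1 .
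\end{equation}
\end{proposition}

\begin{proof}
Multiply \eqref{boundary} for $i=2$ by $r^n$ and use \eqref{H}. For $n\ge1$ this gives
\begin{equation}\label{un}
\left(1+\kappa\ind{n>a}\right)u_n=\frac{u_{n-1}}r+\kappa\rho_1\sum_{k>a}X_{n-k}u_k-v_n,
\end{equation}
where
\begin{equation}\label{vn}
v_n=\kappa\rho_1\sum_{k>a}X_{n+k}u_k+\frac{\kappa_1}r\sum_{j>a_1}p(j,0)\big((X^j)_{n-1}-(X^j)_{n+1}\big).
\end{equation}
By \eqref{H}, $v_n\ge0$. Hence $(1+\kappa)F\le cz^{a+1}+\Phi F$ coefficient by coefficient. Iterate this inequality $m$ times. The remainder $(\Phi/(1+\kappa))^mF$ has nonnegative coefficients, and its value at $1/r$ tends to $0$, since $F(1/r)=T_2\le1$ and $\Phi(1/r)<1+\kappa$. So $F$ is dominated coefficientwise by $cz^{a+1}\sum_{m\ge0}\Phi^m/(1+\kappa)^{m+1}$, and $F(R)\le cR^{a+1}/A(R)<\infty$.

The last series in $S$ converges because $p(j,0)|X|^j\le\rho_1^{j/2}$. Equation \eqref{un} states exactly that the coefficients of $z^n$ and $z^{-n}$ in $S$ are equal. Thus $S(z)=S(1/z)$.

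By \eqref{cons}, $b+T_2-\kappa_1T_1=1-\rho_1$. The identity $S(r)=S(1/r)$ reads
\[
\kappa(1-\rho_1)F(r)+\kappa_1T_1=(1-\rho)b+D_2T_2+\rho\kappa_1T_1 .
\]
It follows that $\kappa F(r)=1-\rho+\kappa T_2=\P(n_2=0)$. This also gives $\kappa\Delta F=1$ when $\rho\ne1$. When $\rho=1$, symmetry gives $X'(1)=S'(1)=0$, that is,
\[
-b-T_2+\kappa(1-\rho_1)F'(1)+\kappa_1T_1=0 .
\]
Hence $\kappa F'(1)=1$.
\end{proof}

\section{Boundary value problem with one threshold}\label{sec:one}

In this section $q_1>0$ and $q_2=0$. Then $\kappa_1=0$, and Proposition~\ref{prop:func} gives
\begin{equation}\label{bvp}
A(z)F(z)-A(1/z)F(1/z)=L(1/z)-L(z),\qquad |z|=1 .
\end{equation}

\subsection{Function $F(z)$}

Define a positive measure on $[z_1,z_2]$, independent of $a$, by
\[
\diff\sigma(\zeta)=\frac{\kappa}{2\pi\lambda_1}\,\frac{\sqrt{4\beta_1^2-\ell(\zeta)^2}}{U(\zeta)V(\zeta)}\diff\zeta .
\]
The first step eliminates the unknown polynomial.

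\begin{lemma}
The function $G(z)=V(z)F(z)/(cz^{a+1})$ satisfies
\begin{equation}\label{inteq}
G(z)=1-\int_{z_1}^{z_2}\frac{\zeta^{2a+1}G(\zeta)}{1-z\zeta}\diff\sigma(\zeta),\qquad |z|\le R .
\end{equation}
\end{lemma}

\begin{proof}
Dividing \eqref{bvp} by $cz^{a+1}U(1/z)$ gives
\[
G(z)-z^{-2a-2}\frac{U(z)}{U(1/z)}G(1/z)=\frac{L(1/z)-L(z)}{cz^{a+1}U(1/z)} .
\]
The right-hand side is analytic for $|z|>1/R$ and tends to $1$ at infinity. Keep the nonnegative powers of $z$ on both sides. For $|z|<1$ we get
\[
G(z)=1+\frac1{2\pi\ii}\oint_{|\zeta|=1}\frac{U(1/\zeta)}{U(\zeta)}\,\frac{\zeta^{2a+1}G(\zeta)}{1-z\zeta}\diff\zeta .
\]
Substitute $U(1/\zeta)=A(\zeta)/V(\zeta)$. The only singularities in the unit disk now come from the bounded term $-\kappa\rho_1X$ of $A$. Shrinking the contour onto $[z_1,z_2]$ and using \eqref{jump} gives \eqref{inteq} for $|z|<1$. It extends to $|z|\le R$ because $Rz_2<1$.
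\end{proof}

Define
\begin{equation}\label{tau}
\tau_a(z)=1+\sum_{n\ge1}\frac1{n!}\int_{[z_1,z_2]^n}\prod_{j<k}\left(\frac{\zeta_j-\zeta_k}{1-\zeta_j\zeta_k}\right)^{2}\prod_{j=1}^n\frac{\zeta_j-z}{1-z\zeta_j}\,\frac{\zeta_j^{2a+2}\diff\sigma(\zeta_j)}{1-\zeta_j^2}.
\end{equation}
Since $|\zeta_j-\zeta_k|\le z_2(1-\zeta_j\zeta_k)$, the $n$th term is bounded on $|z|\le R$ by
\begin{equation}\label{taubound}
\frac{(C_0z_2^{2a})^n\,z_2^{n(n-1)}}{n!},\qquad C_0=\frac{R+1}{1-Rz_2}\int\frac{\zeta^2\diff\sigma(\zeta)}{1-\zeta^2}.
\end{equation}
So the series converges faster than any geometric series, uniformly in $a$.

\begin{theorem}\label{thm:series}
Assume \eqref{stab}, $q_1>0$ and $q_2=0$. For $a\ge0$, put $f_a(z)=z^{a+1}\tau_a(z)/V(z)$. Then $\Delta f_a>0$, and the blocking probabilities are
\[
B_1=1-\rho_1-\frac{\lambda_2}{\lambda_1}\,\frac{f_a(1/r)}{\Delta f_a},\qquad B_2=\frac{f_a(r)}{\Delta f_a}.
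\]
Above the threshold,
\[
\sum_{n>a}p(0,n)y^n=\frac{f_a(y/r)}{\kappa\,\Delta f_a},\qquad |y|\le rR .
\]
For $0\le n\le a$,
\[
p(0,n)=\frac{2}{\pi\kappa\,\Delta f_a}\sum_{k=n+1}^{a+1}r^{k-2n}\int_0^\pi\Im\big(A(e^{\ii\theta})f_a(e^{\ii\theta})\big)\sin k\theta\diff\theta .
\]
\end{theorem}

\begin{proof}
We solve \eqref{inteq} by Fredholm's method. Put $\diff\sigma_a=\zeta^{2a+1}\diff\sigma$. Let $W_n(z;\zeta_1,\dots,\zeta_n)$ be the determinant of the matrix $(1/(1-x_jy_k))_{0\le j,k\le n}$, where $x=(z,\zeta_1,\dots,\zeta_n)$ and $y=(0,\zeta_1,\dots,\zeta_n)$. Cauchy's identity
\[
\det\left(\frac1{1-x_jy_k}\right)=\frac{\prod_{j<k}(x_k-x_j)(y_k-y_j)}{\prod_{j,k}(1-x_jy_k)}
\]
shows that $\tau_a(z)=\sum_{n\ge0}\frac1{n!}\int W_n\diff\sigma_a^{\otimes n}$. Expansion along the first row gives
\[
W_n(z;\zeta_1,\dots,\zeta_n)=\det\left(\frac1{1-\zeta_j\zeta_k}\right)_{j,k=1}^n-\sum_{j=1}^n\frac{W_{n-1}(\zeta_j;(\zeta_k)_{k\ne j})}{1-z\zeta_j}.
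\]
Integrate, divide by $n!$ and sum over $n$. This yields
\[
\tau_a(z)=d_a-\int\frac{\tau_a(\zeta)}{1-z\zeta}\diff\sigma_a(\zeta),\qquad d_a=1+\sum_{n\ge1}\frac1{n!}\int\det\left(\frac1{1-\zeta_j\zeta_k}\right)\diff\sigma_a^{\otimes n}.
\]
By Cauchy's identity, the terms of $d_a$ are nonnegative and obey a bound of the form \eqref{taubound}. Hence $1\le d_a<\infty$, and $\tau_a/d_a$ solves \eqref{inteq}.

The difference $g=G-\tau_a/d_a$ is real on $[z_1,z_2]$ and solves the homogeneous equation. Therefore
\[
\int g^2\diff\sigma_a=-\sum_{n\ge0}\left(\int\zeta^ng(\zeta)\diff\sigma_a(\zeta)\right)^2\le0 .
\]
So $g=0$ on $[z_1,z_2]$, and then on $|z|\le R$.

We have shown that $F=cf_a/d_a$. By \eqref{norm}, $\Delta f_a>0$ and $F=f_a/(\kappa\Delta f_a)$. Equations \eqref{Bi} and \eqref{norm} give $B_1=1-\rho_1-q_1F(1/r)$ and $B_2=\kappa F(r)$. Finally, \eqref{bvp} says that $\Im(AF)(e^{\ii\theta})=-\sum_kL_k\sin k\theta$, and \eqref{pL} gives the last formula.
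\end{proof}

\subsection{Determination of $P_2^-(y)$ by orthogonality}

The solution also has a finite form. Define a measure $\omega$ on $[-2,2]$, independent of $a$, by
\[
\int f\diff\omega=\frac2\pi\int_0^\pi f(2\cos\theta)\,\frac{\sin^2\theta}{|U(e^{\ii\theta})|^2}\diff\theta .
\]
Let $\Pi_a$ be its monic orthogonal polynomial of degree $a$, and write
\[
\Pi_a(2\cos\theta)=\sum_{k=0}^a\gamma_{a,k}\frac{\sin(k+1)\theta}{\sin\theta}.
\]
Put $t_0=r+1/r\ge2$. The measure $\diff\tilde\omega(t)=\diff\omega(t)/(t_0-t)$ is finite, even when $t_0=2$. Let $\varphi_0,\varphi_1,\dots$ be its orthonormal polynomials, and set
\[
m_a=\max(1-\rho,0)+\frac{U(r)U(1/r)}{r\sum_{k=0}^a\varphi_k(t_0)^2}.
\]
The reciprocal of the sum is the Christoffel function of $\tilde\omega$ at $t_0$.

\begin{theorem}\label{thm:op}
Under the assumptions of Theorem~\ref{thm:series},
\[
B_2=\frac{\big(1-\rho+\kappa(1-\rho_1)\big)\,m_a}{m_a+\kappa(1-\rho_1)},\qquad \lambda_1B_1+\lambda_2B_2=\lambda_1+\lambda_2-\alpha_1-\alpha_2,
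\]
and
\[
p(0,n)=\frac{(1-\rho_1)B_2}{m_a\,\Pi_a(t_0)}\sum_{k=n}^ar^{k-2n}\gamma_{a,k},\qquad 0\le n\le a .
\]
In particular, $B_2$ is strictly decreasing and $B_1$ is strictly increasing in $a$.
\end{theorem}

\begin{proof}
There is a monic polynomial $\Pi$ of degree $a$ such that
\begin{equation}\label{Pi}
L(1/z)-L(z)=c\,(z-1/z)\,\Pi(z+1/z).
\end{equation}
Let $E=VF/(cU)=\sum_{n>a}E_nz^n$. Dividing \eqref{bvp} by $cU(z)U(1/z)$ at $z=e^{\ii\theta}$ gives
\[
\frac{\Pi(2\cos\theta)\sin\theta}{|U(e^{\ii\theta})|^2}=\sum_{n>a}E_n\sin n\theta .
\]
The $n$th sine coefficient of the left-hand side is the scalar product in $L^2(\omega)$ of $\Pi$ with $\sin n\theta/\sin\theta$, a polynomial of degree $n-1$ in $t=2\cos\theta$. It vanishes for $1\le n\le a$. Hence $\Pi=\Pi_a$. Summing the coefficients against $z^n$ gives
\[
E(z)=\int\frac{\Pi_a(t)}{z+1/z-t}\diff\omega(t),\qquad 0<z\le1,
\]
where the case $z=1$ follows by dominated convergence.

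Let $z_0=\min(r,1/r)$, so that $E(z_0)=\int\Pi_a\diff\tilde\omega$. Let $Q(t)=\sum_{k\le a}\varphi_k(t_0)\varphi_k(t)$ be the reproducing kernel of $\tilde\omega$. The polynomial $(Q(t)-Q(t_0))/(t_0-t)$ has degree less than $a$, so it is orthogonal to $\Pi_a$ in $L^2(\omega)$. Thus
\[
\Pi_a(t_0)=\int\Pi_aQ\diff\tilde\omega=Q(t_0)E(z_0).
\]
Evaluating \eqref{Pi} at $z=r$, or differentiating it at $z=1$ if $r=1$, gives $b=rc\,\Pi_a(t_0)$. Consequently
\[
A(z_0)F(z_0)=c\,U(r)U(1/r)E(z_0)=b\,\frac{U(r)U(1/r)}{rQ(t_0)}.
\]
Also $L(z_0)=b\max(1-\rho,0)$. Hence $S(z_0)=bm_a$. On the other hand, $S(z_0)=S(r)=(1-\rho_1)B_2$ by \eqref{norm}. So $b=(1-\rho_1)B_2/m_a$.

By \eqref{cons} and \eqref{Bi}, $B_2=1-\rho+\kappa(1-\rho_1-b)$. Solving for $B_2$ gives the first formula, and the second follows from \eqref{Bi}. Equation \eqref{Pi} means that $L_{k+1}=-c\gamma_{a,k}$, so \eqref{pL} gives $p(0,n)$. Finally, the zeros of $\varphi_k$ lie in $(-2,2)$. Thus $\varphi_k(t_0)\ne0$, and $m_a$ is strictly decreasing.
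\end{proof}

\section{Trunk reservation in both data centers}\label{sec:two}

Now let $q_1,q_2\in[0,1]$ and $a_1,a_2\in\N$ be arbitrary. The terms of \eqref{boundary} have mixed signs, but changing the sign of the unknowns on the horizontal axis leads to a nonnegative matrix.

Let $\partial_0=\{ne_i:1\le n\le a_i,\ i=1,2\}$ and $\xi_i=(a_i+1)e_i$. Define a matrix $M$ on $\partial\times\partial$ whose rows indexed by $\partial_0$ vanish and whose other rows are
\[
M(ne_i,\xi)=\frac{\rho_i\ind{\xi=(n+1)e_i}+\kappa_i\rho_{\ib}\,H(ne_i+e_{\ib},\xi)}{1+\kappa_i},\qquad n>a_i .
\]
Its entries are given by the single integrals \eqref{H}, and its row sums are at most $\eta$. So the series
\[
N=\sum_{k\ge0}M^k
\]
converges whenever the walk is ergodic. Keeping only its first $K$ terms changes each row by at most $\eta^K/(1-\eta)$ in $\ell^1$ norm, whatever the thresholds. Put $h(ne_i)=\rho_i^{-n}$ and
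\[
\chi_i=h(\xi_i)-\sum_{\xi\in\partial_0}N(\xi_i,\xi)h(\xi),\qquad \hat w=\chi_1N(\xi_2,\cdot)-\chi_2N(\xi_1,\cdot).
\]

\begin{theorem}\label{thm:two}
Assume \eqref{stab}, with the DCs labeled so that $\rho_1<1$. Then $\chi_1,\chi_2>0$. For $i=1,2$, define
\[
\hat p(ne_i)=
\begin{dcases}
\frac{(-1)^i\,\hat w(ne_i)}{1+\kappa_i}, & n>a_i,\\
\rho_i^{\,n-a_i-1}\chi_{\ib}-(-1)^i\sum_{k=n+1}^{a_i}\rho_i^{\,n-k}\hat w(ke_i), & 0\le n\le a_i .
\end{dcases}
\]
The two values at $n=0$ agree, and for all $n\ge0$,
\[
p(ne_i)=\frac{(1-\rho_1)\,\hat p(ne_i)}{\sum_{k\ge0}\hat p(0,k)-\kappa_1\sum_{j>a_1}\hat p(j,0)},
\]
where the denominator is positive. The blocking probabilities are then given by \eqref{Bi}.
\end{theorem}

\begin{proof}
Define a row vector $w\in\ell^1(\partial)$ by $w=\phi$ on $\partial_0$ and $w(ne_i)=(-1)^i(1+\kappa_i)p(ne_i)$ for $n>a_i$. Let $s_i=\rho_i\,p(a_ie_i)>0$. By the definition of $M$,
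\[
(wM)(ne_i)=\phi(ne_i)+(-1)^i\rho_i\,p((n-1)e_i)\ind{n>a_i+1}.
\]
Hence \eqref{boundary} gives $w=wM+s_2\mathbf 1_{\xi_2}-s_1\mathbf 1_{\xi_1}$. Since $\eta<1$,
\begin{equation}\label{wN}
w=s_2N(\xi_2,\cdot)-s_1N(\xi_1,\cdot).
\end{equation}
Applying \eqref{boundary} downwards from $a_i$ gives
\begin{equation}\label{down}
p(ne_i)=\rho_i^{\,n-a_i-1}s_i-(-1)^i\sum_{k=n+1}^{a_i}\rho_i^{\,n-k}w(ke_i),\qquad 0\le n\le a_i .
\end{equation}
The two resulting expressions for $p(0,0)$ are equal, so $h(\xi_2)s_2-h(\xi_1)s_1=\sum_{\xi\in\partial_0}w(\xi)h(\xi)$. By \eqref{wN}, this is
\begin{equation}\label{schi}
s_1\chi_1=s_2\chi_2 .
\end{equation}

It remains to show that this relation is not trivial. Let $g(j,k)=\rho_1^{-a_1}\rho_2^{-k}$. Since $\rho_1<1$, we have $g\ge h$ on $\partial_0$. The function $g$ is positive and harmonic for the free walk, so $\sum_\xi H(x,\xi)g(\xi)\le g(x)$. It follows that
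\[
Mg\le\frac{\rho_1+\kappa_1}{1+\kappa_1}\,g\quad\text{on the horizontal axis},\qquad Mg\le\frac{1+\kappa_2\rho_1}{1+\kappa_2}\,g\quad\text{on the vertical axis}.
\]
Also $Mg=0$ on $\partial_0$. Thus $g\mathbf 1_{\partial_0}+Mg\le g$, and iteration gives $N(g\mathbf 1_{\partial_0})\le g$. Therefore
\[
\chi_1\ge h(\xi_1)-g(\xi_1)=\rho_1^{-a_1-1}(1-\rho_1)>0 .
\]
By \eqref{schi}, $\chi_2>0$ and $s_i=s\chi_{\ib}$ for some $s>0$. Equations \eqref{wN} and \eqref{down} now show that $p=s\hat p$ on both axes. The value of $s$ follows from \eqref{cons} with $i=1$.
\end{proof}

\section{Large thresholds}\label{sec:large}

Assume $q_1>0$. For a positive differentiable function $f$, put
\[
\langle f\rangle=\frac{\log f(r)-\log f(1/r)}{2\log r},\qquad\text{and let}\qquad \mathcal B(x)=\frac{1-\rho}{1-\rho^x}.
\]
When $\rho=1$, these mean $f'(1)/f(1)$ and $1/x$. The constant
\[
\delta=-\langle V\rangle
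\]
does not depend on the thresholds.

\begin{corollary}\label{cor:one}
Assume \eqref{stab}, $q_1>0$ and $q_2=0$. For every $a\ge0$,
\[
B_2=\mathcal B(a+1+\delta-\epsilon_a),\qquad\text{where}\quad \epsilon_a=-\langle\tau_a\rangle\in(0,\delta).
\]
As $a\to\infty$, we have $\epsilon_a\sim Ca^{-3/2}z_2^{2a}$, with
\[
C=\frac{r-1/r}{2\log r}\cdot\frac{\kappa\beta_2\sqrt{\beta_1\beta_2(1-z_2^2)}\;(z_2/2)^{3/2}}{2\sqrt\pi\,\lambda_1\big(\sqrt{\lambda_1}-\sqrt{\alpha_1}\big)^2\,U(z_2)V(z_2)},
\]
the first factor being $1$ when $r=1$. In particular,
\begin{align*}
B_2-(1-\rho)&\sim(1-\rho)\rho^{\,a+1+\delta} &&\text{if }\rho<1,\\
1/B_2&=a+1+\delta+o(1) &&\text{if }\rho=1,\\
B_2&\sim(\rho-1)\rho^{-a-1-\delta} &&\text{if }\rho>1 .
\end{align*}
\end{corollary}

\begin{proof}
By \eqref{norm}, $B_2=F(r)/\Delta F=\mathcal B(\langle F\rangle)$. Since $F=cz^{a+1}G/V$ and $G=\tau_a/d_a$, we have $\langle F\rangle=a+1+\delta-\epsilon_a$.

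The function $F(z)/z^{a+1}$ is positive and strictly increasing on $[0,R]$, so $\delta-\epsilon_a>0$ and $G>0$ on $[0,R]$. Equation \eqref{inteq} then shows that $G$ is less than $1$ and strictly decreasing there. Hence $\epsilon_a>0$, and $G=1+O(z_2^{2a})$ uniformly on $[0,R]$. Using \eqref{inteq} once more,
\[
\epsilon_a\sim\frac{r-1/r}{2\log r}\int_{z_1}^{z_2}\frac{\zeta^{2a+1}}{\zeta+1/\zeta-t_0}\diff\sigma(\zeta).
\]
As $\zeta\uparrow z_2$,
\[
\zeta+\frac1\zeta-t_0\to\frac{(\sqrt{\lambda_1}-\sqrt{\alpha_1})^2}{\beta_2},\qquad 4\beta_1^2-\ell(\zeta)^2\sim\frac{4\beta_1\beta_2(1-z_2^2)}{z_2^2}\,(z_2-\zeta).
\]
Moreover $\int_{z_1}^{z_2}\zeta^{2a+1}\sqrt{z_2-\zeta}\diff\zeta\sim\frac{\sqrt\pi}2(2a)^{-3/2}z_2^{2a+5/2}$. Laplace's method gives the stated constant.
\end{proof}

The behavior of $B_1$ follows from the linear relation in Theorem~\ref{thm:op}. The convergence to isolated DCs observed numerically in \cite{GT} thus has exact geometric rate $\min(\rho,1/\rho)$ when $\rho\neq1$, and is only of order $1/a$ when DC~2 is critically loaded. When both DCs are overloaded, the same constant $\delta$ governs the system with two thresholds.

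\begin{corollary}\label{cor:two}
Assume $\rho_1,\rho_2<1$, $q_1>0$ and $q_2\in[0,1]$. There is $\vartheta<1$ such that, as $a_2\to\infty$ and uniformly in $a_1$,
\[
\kappa_2T_2=(1-\rho_2)\,\rho_2^{\,a_2+1+\delta}\big(1+O(\vartheta^{a_2})\big).
\]
If also $q_2>0$, write $\delta_2=\delta$ and let $\delta_1$ be the same constant with the DCs exchanged. Then, as $a_1,a_2\to\infty$,
\[
B_i=(1-\rho_i)\left(1+\rho_i^{\,a_i+1+\delta_i+o(1)}\right)-\frac{\lambda_{\ib}}{\lambda_i}(1-\rho_{\ib})\,\rho_{\ib}^{\,a_{\ib}+1+\delta_{\ib}+o(1)} .
\]
\end{corollary}

\begin{proof}
Condition \eqref{stab} holds and $1<r<R$. All implied constants below are independent of the thresholds. By \eqref{cons}, $u_k\le1$ and $p(j,0)\le\rho_1^j$. Also
\[
0\le(X^j)_n\le X(R)^jR^{-n}\le\rho_1^{-j/2}R^{-n}.
\]
Thus \eqref{vn} gives $v_n=O(R^{-n})$.

By \eqref{un}, the part of $z^{-a-1}A(z)F(z)$ with nonnegative powers is $c-v(z)$, where $v(z)=\sum_{n\ge0}v_{n+a+1}z^n$. Divide by $U(1/z)$ and keep the nonnegative powers again. For a fixed $R'\in(r,R)$ and $|z|\le r$, this gives
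\[
\frac{V(z)F(z)}{z^{a+1}}=c-\frac1{2\pi\ii}\oint_{|\zeta|=R'}\frac{v(\zeta)}{U(1/\zeta)}\,\frac{\diff\zeta}{\zeta-z}=c+O(R^{-a}).
\]
By \eqref{norm} and \eqref{cons}, $\kappa F(r)\ge1-\rho$, so at $z=r$ the left-hand side is at least a positive constant times $r^{-a}$. Comparing its values at $1/r$ and $r$, we obtain
\[
\frac{F(1/r)}{F(r)}=\rho^{\,a+1+\delta}\big(1+O((r/R)^a)\big).
\]
Since $\kappa F(r)-\kappa F(1/r)=1-\rho$ and $F(1/r)=T_2$, the first claim follows with $\vartheta=\max(\rho,r/R)$. The second follows by symmetry and \eqref{Bi}.
\end{proof}

\end{document}
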